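# Scaling Laws for the Signum Gain in Distributed Time-Varying Resource Allocation With Exchangeable Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*—Signum couplings allow $N$ agents to follow a moving optimal allocation without error, but on grids the required gain is polynomial in $N$ for adversarially placed agents. We determine the gain needed for exchangeable agents, which include independent and identically distributed agents and arbitrary agents placed at random. We consider one resource, no local constraints, smooth strongly convex costs with uniformly bounded data, and a fixed connected undirected graph of isoperimetric dimension $d$. After a transient of length $O(\log N)$, a signum algorithm keeps all agents exactly optimal outside an expected fraction $N^{-k}$ of the time, for any fixed $k$. The gain is of order $(\log N)^{1/d}$ if $d>2$, $\log N$ if $d=2$, and $N^{1/d-1/2}\sqrt{\log N}$ if $d<2$. For bounded degrees, a mean error $\varepsilon$ is reached with a gain independent of $N$, of order $(\log(1/\varepsilon))^{1/d}$ if $d>2$ and $\log(1/\varepsilon)$ if $d=2$. For each integer $d$, there are graphs on which no control acting through bounded link transfers improves these orders, even if it is centralized and knows the future. On an arbitrary connected graph, an explicit cut quantity gives the gain for exact tracking, in the above sense, within a factor $O(\sqrt{\log N})$. This factor is attained.**

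***Index Terms*—Distributed algorithms, isoperimetric inequalities, resource allocation, scalability, time-varying cost functions.**

## I. Introduction

When costs and demands vary, the optimal allocation of a resource is a trajectory. A central solver can follow it by prediction and correction [2]. In a network, exact tracking is usually obtained from signum couplings, which were used for average tracking in [3], for time-varying optimization in [4], and for time-varying demands in [5]. Wang, Sun, and Ren [1] combined these ideas for time-varying quadratic costs whose Hessians are identical or constant. Nonidentical time-varying Hessians and local bounds are treated in [6]. A smooth alternative, with a small residual gap, is given in [7].

These methods are intended for large networks, yet their gains grow with the network. The first algorithm of [1] asks for a gain proportional to $\sqrt{N/\lambda_2}$, where $\lambda_2$ is the algebraic connectivity. This is of order $N^{1/2+1/d}$ on a $d$-dimensional grid. The conditions in [6] are linear in $N$. Cut conditions [8], [9] reduce the requirement on grids to $N^{1/d}$, and this order is necessary in the worst case. The gain limits how much resource a link transfers and how fast, so its growth is a physical obstacle to scaling.

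The worst case, however, places all agents with rising needs on one side of a cut. This article asks what gain is needed when the data of an agent are unrelated to its position. For a fixed set $S$ of agents, the net need is then of order $\sqrt{|S|}$ instead of $|S|$. The difficulty is that exact tracking requires control of exponentially many sets at once. We obtain this control from a routing lemma that holds on every connected graph. For exchangeable agents with regular scalar costs, it gives at most logarithmic gains in isoperimetric dimension two and higher, where "exact" allows a polynomially small expected fraction of exceptional times. For bounded degrees, it also gives gains independent of $N$ at any fixed mean accuracy. We complement these results with lower bounds for all controls that act through bounded link transfers.

*Comparison with the literature:* The algorithm we analyze is a reduced form of one in [1], applied to more general costs. The relation between signum couplings and cuts is known [8], [9]. Our contribution is the size of the gain.

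The special role of dimension two is familiar from the Imry–Ma argument for random fields [10] and from noisy linear consensus [11]. The closest rigorous results concern matching random points in a cube to a grid. The bottleneck distance, in grid units, has order $(\log N)^{3/4}$ for $d=2$ [12] and $(\log N)^{1/d}$ for $d\ge3$ [13]. Those proofs use Euclidean geometry. For the corresponding flow problem, we show that the exponent $1/d$ follows from isoperimetry alone, whereas the exponent $3/4$ does not.

The use of a linear flow and a union bound over edges to control random cuts appears in total variation denoising [14], where grids are handled through their eigenvectors. On general graphs, the tree decompositions of Räcke [15] reduce the problem to polynomially many cuts at the cost of a factor $O(\log N)$. That route would give polylogarithmic gains for $d\ge2$, but the loss hides both the sharp orders and the independence of $N$. To our knowledge, Lemma 1 and the resulting gain laws are new.

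## II. Preliminaries

### A. Notation and Graph Theory

Let $G=(\mathcal I,\mathcal E)$ be a connected simple undirected graph on $\mathcal I=\{1,\dots,N\}$, $N\ge2$, with oriented incidence matrix $B$. Put $J=\mathbf 1\mathbf 1^T/N$, $\Pi=I-J$, and $a_+=\max\{a,0\}$. For $S\subseteq\mathcal I$, let $\partial S$ be the set of edges with exactly one end in $S$, and write $y(S)=\sum_{i\in S}y_i$. Define

$$\rho(y)=\max_{1\le|S|\le N/2}\frac{|y(S)|}{|\partial S|},\qquad \ell(r)=\max_{1\le|S|\le\min\{r,N/2\}}\frac{|S|}{|\partial S|}.$$

If $\mathbf 1^Ty=0$, then $|y(S)|\le\rho(y)|\partial S|$ for all $S$. If $y\ge0$ has at most $\min\{r,N/2\}$ nonzero entries, integration over its level sets gives

$$\|y\|_1\le\ell(r)\,\|B^Ty\|_1. \tag{1}$$

For real $d\ge1$ and $\kappa>0$, we say that $G$ has *isoperimetric dimension $d$* with constant $\kappa$ if

$$|\partial S|\ge\kappa|S|^{1-1/d}\quad\text{whenever }1\le|S|\le N/2. \tag{2}$$

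In that case $\ell(r)\le r^{1/d}/\kappa$. Every connected graph satisfies (2) with $d=\kappa=1$. The grid $\{1,\dots,n\}^d$ satisfies it with $\kappa=1$ [16].

Sums over $r$ always run over the powers of two in $[2,N]$.

### B. Routing and Concentration

The first lemma sends one unit from every node simultaneously. At scale $r$, it bounds both the total load of an edge and the share of that load due to any one source.

*Lemma 1:* For every $R\ge2$, there are a doubly stochastic matrix $P$ and a matrix $F=\sum_{r\le R}F^{(r)}\in\mathbb R^{|\mathcal E|\times N}$ such that $BF=I-P$ and every row $F_e^{(r)}$ satisfies

$$\|F^{(r)}_e\|_1\le8\ell(r),\qquad\|F^{(r)}_e\|_\infty\le8\ell(r)/r. \tag{3}$$

If $R<N$, the entries of $P$ are at most $4/R$. If $R\ge N$, then $P=J$.

*Proof:* See Appendix A. ∎

The first bound in (3) is a scale-by-scale form of the Leighton–Rao bound for uniform multicommodity flow [17]. The second makes random contributions cancel, through the following inequality of a known type [18].

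*Lemma 2:* Let $\zeta\in\mathbb R^N$ be an exchangeable random vector with $\mathbf 1^T\zeta=0$ and $\|\zeta\|_\infty\le M$. For every fixed $a\ne0$ and $w>0$,

$$\mathbb P(|a^T\zeta|\ge w)\le2\exp\left(-\frac{w^2}{8M^2\|a\|_2^2}\right).$$

In particular, $\mathbb E|a^T\zeta|\le\sqrt{8\pi}\,M\|a\|_2$.

*Proof:* See Appendix B. ∎

### C. Problem Formulation

Agent $i$ has a cost $f_i(x_i,t)$, with $x_i\in\mathbb R$, and a demand $b_i(t)$. The trajectory to be tracked is

$$x^*(t)=\operatorname*{argmin}_{x\in\mathbb R^N}\sum_{i=1}^Nf_i(x_i,t)\quad\text{s.t.}\quad\sum_{i=1}^Nx_i=\sum_{i=1}^Nb_i(t). \tag{4}$$

*Assumption 1:* The functions $\nabla_xf_i$ and $b_i$ are continuously differentiable. There are deterministic constants $m_1,m_2,D>0$ such that, for all $i$, $x$, and $t\ge0$,

$$m_1\le\nabla_{xx}f_i(x,t)\le m_2,\qquad|\nabla_{xt}f_i(x,t)|\le D(1+|x|),$$

and $|\nabla_xf_i(0,t)|$, $|b_i(t)|$, and $|\dot b_i(t)|$ are at most $D$.

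*Assumption 2:* The agents are exchangeable: permuting the pairs $(f_i,b_i)$ does not change their joint law.

Assumption 2 holds if the agents are independent and identically distributed given a common signal, such as the weather. It also holds if any deterministic list of agents is assigned to the nodes by a uniformly random permutation. No stationarity or mixing in time is required. All processes are taken to be jointly measurable.

Fix a damping rate $\alpha>0$, and define

$$z^*=x^*-b,\qquad\zeta=\dot z^*+\alpha z^*.$$

*Lemma 3:* Under Assumptions 1 and 2, $\zeta(t)$ is exchangeable and has zero sum for every $t$. Moreover, $\|z^*(t)\|_\infty\le M$ and $\|\zeta(t)\|_\infty\le M$, where $M>0$ depends only on $m_1,m_2,D,\alpha$.

*Proof:* At the optimum, all marginal costs equal a common value $\lambda^*$. Since $\mathbf 1^Tz^*=0$, this value lies between the least and the greatest of the numbers $\nabla_xf_i(b_i,t)$. Hence $|z_i^*|\le2D(1+m_2)/m_1$.

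By the implicit function theorem, $x^*$ and $\lambda^*$ are continuously differentiable, and

$$H_i\dot x_i^*+\nabla_{xt}f_i=\dot\lambda^*,\qquad H_i=\nabla_{xx}f_i(x_i^*,t).$$

The constraint shows that $\dot\lambda^*$ is the average of $H_i\dot b_i+\nabla_{xt}f_i$ with weights proportional to $1/H_i$. This bounds $\dot\lambda^*$, and then $\dot x_i^*$, independently of $N$. Finally, permuting the agents permutes $z^*$ in the same way. ∎

## III. Main Results

### A. Sufficient Gains

Each agent runs

$$\dot z_i=-\alpha z_i-\tau\sum_{j:(i,j)\in\mathcal E}\operatorname{sign}(\lambda_i-\lambda_j),\qquad z_i(0)=0, \tag{5a}$$

$$x_i=b_i(t)+z_i,\qquad\lambda_i=\nabla_xf_i(x_i,t). \tag{5b}$$

At a tie, the sign may take any value in $[-1,1]$, with opposite values at the two ends of the edge. This differential inclusion has solutions on $[0,\infty)$ [19], and our estimates hold for any of them. Since $\mathbf 1^Tz\equiv0$, the demand is met at all times.

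*Remark 1:* For quadratic costs with a common constant Hessian, algorithm (23) of [1] reduces to (5), up to a rescaling of the gain, if its multipliers start at the negative marginal costs. The form (5) uses neither Hessians nor time derivatives of the data.

For $q,R\ge2$, define $K(q,R)=K_1+K_2$, where

$$K_1=\sum_{r\le\min\{q,R\}}\ell(r),\qquad K_2=\Bigg(q\sum_{q<r\le R}\frac{\ell(r)^2}{r}\Bigg)^{1/2}. \tag{6}$$

Sums like the one in $K_2$ also occur in isoperimetric bounds on effective resistance [20].

*Theorem 1:* Let $G$ be any connected graph, and let Assumptions 1 and 2 hold. Suppose that $\tau\ge\tau_0:=120MK(q,R)$. Then (5) has the following properties.

(a) For all $t\ge0$,

$$\frac{\mathbb E\|x(t)-x^*(t)\|_1}{N}\le Me^{-\alpha t}+\frac{\tau_0|\mathcal E|}{\alpha N}e^{-q}+\frac{11M}{\alpha\sqrt R}.$$

The last term is absent if $R\ge N$.

(b) If $R\ge N$, then for all $t\ge0$,

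$$\int_t^{t+1}\mathbb P\big(x(s)\ne x^*(s)\big)\,ds\le N^2\left(e^{-\alpha t}+(1+\alpha^{-1})e^{-q}\right).$$

(c) Suppose that $R\ge N$ and that every $\zeta_i$ is Lipschitz in time with a deterministic constant $M_1>0$. Then, for any $T>0$, with probability at least $1-N^2(1+N^2TM_1/M)e^{-q}$,

$$x(t)=x^*(t)\quad\text{for all }t\in\big[\alpha^{-1}\log(1+\alpha N^2),\,T\big].$$

*Proof:* Let

$$V=\sum_i(x_i-x_i^*)_+=\tfrac12\|x-x^*\|_1,\qquad S(t)=\{i:x_i>x_i^*\}.$$

If $i\in S$ and $j\notin S$, then $\lambda_i>\lambda^*\ge\lambda_j$. The contributions of edges inside $S$ cancel when (5a) is summed over $S$. Therefore, for almost every $t$,

$$\dot V=-\alpha V-\tau|\partial S|-\zeta(S). \tag{7}$$

When $V>0$, the set $S$ is nonempty and proper, so $|\partial S|\ge1$. We also have $V(0)\le NM/2$. Since $\ell(2)\ge1/N$, we have $\tau_0\ge120M/N$.

Take $F$ and $P$ from Lemma 1. Then $\zeta=BF\zeta+P\zeta$, and $P\zeta$ has zero sum. Thus

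$$|\zeta(S)|\le\frac{\tau_0}{2}|\partial S|+W,\qquad W:=\sum_{e\in\mathcal E}\Big(|F_e\zeta|-\frac{\tau_0}2\Big)_++\frac12\|P\zeta\|_1.$$

Substitution in (7) gives

$$\dot V\le-\alpha V-\frac{\tau_0}{2}\mathbb 1_{\{V>0\}}+W. \tag{8}$$

We next estimate $W$ at a fixed time. The scales $r\le q$ contribute at most $8MK_1$ to $|F_e\zeta|$. For the other scales, put $a=\sum_{q<r\le R}F_e^{(r)}$ and $\sigma_r=\ell(r)/\sqrt r$. If $r\le r'$, then (3) gives

$$|\langle F_e^{(r)},F_e^{(r')}\rangle|\le64\,\frac{\ell(r)\ell(r')}{r'}=64\,\sigma_r\sigma_{r'}\sqrt{r/r'}.$$

Using $2\sigma_r\sigma_{r'}\le\sigma_r^2+\sigma_{r'}^2$ and $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, we obtain $\|a\|_2^2\le400K_2^2/q$.

If $K_2=0$, then $a=0$. Otherwise, set $w_0=60MK_2$. Lemmas 2 and 3 give $\mathbb P(|a\zeta|\ge w)\le2e^{-qw^2/w_0^2}$, and the integral of this bound over $w\ge w_0$ is at most $w_0e^{-q}/q$. Since $8MK_1+60MK_2\le\tau_0/2$, in both cases

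$$\mathbb P\Big(|F_e\zeta|>\frac{\tau_0}2\Big)\le2e^{-q},\qquad\mathbb E\Big(|F_e\zeta|-\frac{\tau_0}2\Big)_+\le\frac{\tau_0}2e^{-q}. \tag{9}$$

If $R<N$, each row of $P$ has Euclidean norm at most $2/\sqrt R$, so Lemma 2 gives $\mathbb E\|P\zeta\|_1\le11MN/\sqrt R$. If $R\ge N$, then $P\zeta=0$. Hence

$$2\,\mathbb EW\le\tau_0|\mathcal E|e^{-q}+\frac{11MN}{\sqrt R}\mathbb 1_{\{R<N\}}. \tag{10}$$

By (8), $\mathbb EV(t)\le\frac12NMe^{-\alpha t}+\alpha^{-1}\sup_s\mathbb EW(s)$. Together with (10), this proves (a).

Integrating (8) over $[t,t+1]$ gives

$$\frac{\tau_0}2\int_t^{t+1}\mathbb P(V(s)>0)\,ds\le\mathbb EV(t)+\sup_s\mathbb EW(s).$$

Since $NM/\tau_0\le N^2$ and $|\mathcal E|\le N^2$, this proves (b).

For (c), note that $\zeta=BF\zeta$ implies $\rho(\zeta)\le\|F\zeta\|_\infty$. By (9), $\mathbb P(\rho(\zeta(t))>\tau_0/2)\le N^2e^{-q}$ for each $t$. Apply this bound at the multiples of $\tau_0/(4NM_1)$ in $[0,T]$, of which there are at most $1+N^2TM_1/M$. The seminorm $\rho$ satisfies $\rho(y)\le N\|y\|_\infty$. Thus, with the stated probability, $\rho(\zeta)\le3\tau_0/4$ throughout $[0,T]$.

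On this event, (7) gives $\dot V\le-\alpha V-\tau_0/4$ almost everywhere on $\{V>0\}\cap[0,T]$. So $V(t)=0$ whenever $\alpha^{-1}\log(1+4\alpha V(0)/\tau_0)\le t\le T$. Since $4V(0)/\tau_0\le N^2$, (c) follows. ∎

The extra condition in (c) holds, with $M_1$ independent of $N$, for quadratic costs whose coefficients and demands also have uniformly bounded second derivatives.

For graphs satisfying (2), the gains take the following form.

| Dimension | Gain $A_d(\varepsilon)$ for mean error $\varepsilon$ | Gain $E_d(N)$ for exact tracking |
|---|---|---|
| $1\le d<2$ | $\varepsilon^{1-2/d}\sqrt{\log(1/\varepsilon)}$ | $N^{1/d-1/2}\sqrt{\log N}$ |
| $d=2$ | $\log(1/\varepsilon)$ | $\log N$ |
| $d>2$ | $(\log(1/\varepsilon))^{1/d}$ | $(\log N)^{1/d}$ |

*Corollary 1:* Let Assumptions 1 and 2 and inequality (2) hold.

(a) Suppose that the degrees are at most $\Delta$. There is $C=C(d,\kappa,\Delta,\alpha,M)$ such that, for $0<\varepsilon\le1/2$ and $\tau\ge CA_d(\varepsilon)$,

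$$N^{-1}\,\mathbb E\|x(t)-x^*(t)\|_1\le Me^{-\alpha t}+\varepsilon\quad\text{for all }t\ge0.$$

(b) For each $k>0$, there is $C=C(d,\kappa,k,\alpha,M)$ such that $\tau\ge CE_d(N)$ implies

$$\int_t^{t+1}\mathbb P\big(x(s)\ne x^*(s)\big)\,ds\le N^{-k}\quad\text{for all }t\ge C\log N. \tag{11}$$

Under the extra condition of Theorem 1(c), and with $C$ also depending on $M_1$, we have $x=x^*$ throughout $[C\log N,N^k]$ with probability at least $1-N^{-k}$.

*Proof:* Insert $\ell(r)\le r^{1/d}/\kappa$ in (6) and sum over the powers of two. This gives

$$K(q,R)\le\frac{C_d}{\kappa}\times\begin{cases}\sqrt q\,R^{1/d-1/2},&d<2,\\ \sqrt{q\log R},&d=2,\\ q^{1/d},&d>2.\end{cases}$$

For (a), take $R=\max\{2,(22M/(\alpha\varepsilon))^2\}$ and $q=C_1\log(1/\varepsilon)$. Then $\tau_0$ is bounded by a polynomial in $q$ and $1/\varepsilon$, so $\Delta\tau_0e^{-q}/\alpha\le\varepsilon/2$ if $C_1$ is large enough. For (b), take $R=N$ and $q=C_1\log N$ with $C_1$ large. Both claims now follow from Theorem 1. ∎

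### B. Necessary Gains

Call an absolutely continuous allocation *$\tau$-limited* if $z=x-b$ satisfies

$$\dot z=-\alpha z+Bu,\qquad\|u(t)\|_\infty\le\tau. \tag{12}$$

The control $u$ and the initial state may depend on all the data, including future data. In this subsection, $\alpha=0$ is also allowed.

Algorithm (5) is $\tau$-limited. So is every allocation $x=b+By$ whose link transfers satisfy $|y_e|,|\dot y_e|\le\tau/(1+\alpha)$. The bounds below therefore also bound the capacity or ramp rate that the links need. They do not cover algorithms outside the form (12).

Consider the *test problem*

$$f_i(x_i,t)=\tfrac12(x_i-\xi_i\sin t)^2,\qquad b_i=0, \tag{13}$$

where the $\xi_i$ are independent uniform signs. It satisfies Assumptions 1 and 2, and $x^*=\Pi\xi\sin t$. Define the long-run miss rate and mean error by

$$\mathrm{miss}=\liminf_{T\to\infty}\frac1T\int_0^T\mathbb P(x\ne x^*)\,dt,\qquad\mathrm{err}=\liminf_{T\to\infty}\frac1{NT}\int_0^T\mathbb E\|x-x^*\|_1\,dt.$$

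*Lemma 4:* For (13), every $\tau$-limited allocation satisfies

$$\mathrm{miss}\ge\tfrac23\,\mathbb P\big(\rho(\Pi\xi)>2\tau\big),\qquad\mathrm{err}\ge\tfrac1N\,\mathbb E\big(\tfrac12\rho(\Pi\xi)-\tau\big)_+.$$

*Proof:* Fix $\xi$ and a set $S$. Put $c=(\Pi\xi)(S)$, $\delta=(x-x^*)(S)$, and $g(t)=\cos t+\alpha\sin t$. By (12),

$$\dot\delta+\alpha\delta=v-cg,\qquad|v|\le\tau|\partial S|. \tag{14}$$

The left side vanishes almost everywhere on $\{\delta=0\}$. If $|c|>2\tau|\partial S|$, it follows that $\delta\ne0$ almost everywhere on $\{|g|\ge1/2\}$. This set of times has density at least $2/3$.

Next, multiply (14) by $g$ and integrate over an interval $\mathcal T$ between consecutive zeros of $g$. We have $\alpha g-\dot g=(1+\alpha^2)\sin t$, $|g|\le1+\alpha^2$, and $\int_{\mathcal T}g^2=\pi(1+\alpha^2)/2$. Integration by parts gives

$$\frac1\pi\int_{\mathcal T}|\delta|\,dt\ge\frac{|c|}2-\tau|\partial S|. \tag{15}$$

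Choose $S$ attaining $\rho(\Pi\xi)$, use $|\partial S|\ge1$, and take expectations. ∎

Define the cut quantity

$$\Gamma(q)=\max_{1\le|S|\le N/2}\frac{\min\{|S|,\sqrt{q|S|}\}}{|\partial S|}.$$

*Theorem 2:* Let $G$ be any connected graph, and let $q\ge2$ be an integer. If $\tau\le\Gamma(q)/24$, then every $\tau$-limited allocation for (13) satisfies

$$\mathrm{miss}\ge\tfrac23e^{-3q},\qquad\mathrm{err}\ge\frac{\Gamma(q)}{24N}e^{-3q}.$$

*Proof:* Let $S$ attain $\Gamma(q)$. Put $s=|S|$ and $p=\min\{s,q\}$, so that $\sqrt{ps}=\Gamma(q)|\partial S|$. Split $S$ into $p$ blocks, each of size at least $s/(2p)$.

A sum of $n$ independent signs has fourth moment at most $3n^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt n/2$ with probability at least $3/32$. Hence, with probability at least $\frac12(3/32)^p\ge e^{-3q}$, we have both $\xi(S)\ge\sqrt{ps/8}$ and $\xi(\mathcal I\setminus S)\le0$. On this event,

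$$(\Pi\xi)(S)=\Big(1-\frac sN\Big)\xi(S)-\frac sN\,\xi(\mathcal I\setminus S)\ge\frac{\sqrt{ps}}6.$$

Thus $\rho(\Pi\xi)\ge\Gamma(q)/6$ on this event, and Lemma 4 applies. ∎

*Corollary 2:* Fix $k>0$, $\alpha>0$, and the constants of Assumption 1. There are $c,C>0$ such that the following hold on every connected graph with $N$ sufficiently large.

(a) If $\tau\ge C\sqrt{\log N}\,\Gamma(\log N)$, then (5) satisfies (11) under Assumptions 1 and 2.

(b) If $\tau\le c\,\Gamma(\log N)$, then every $\tau$-limited allocation for (13) has $\mathrm{miss}>N^{-k}$.

*Proof:* The definitions give $\ell(r)\le\Gamma(q)\max\{1,\sqrt{r/q}\}$, and hence

$$K(q,N)\le\big(\log_2q+\sqrt{\log_2N}\big)\Gamma(q).$$

Also, $\Gamma(q)\le\Gamma(aq)\le\sqrt a\,\Gamma(q)$ for $a\ge1$. Apply Theorem 1(b) with $q=C_1\log N$ and $C_1$ large, and Theorem 2 with $q=\lfloor(k/4)\log N\rfloor$. ∎

In dimension two, $\Gamma(\log N)=O(\sqrt{\log N})$, so Theorem 2 does not reach the upper bound $\log N$. The next theorem closes this gap by choosing the cut according to the data at every scale.

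*Theorem 3:* There are an absolute constant $\kappa>0$ and graphs $G_n$ with $N=2\cdot4^n$ nodes and degrees at most four that satisfy (2) with $d=2$ and have the following property. For all sufficiently large $n$ and $\tau\le n/40$, every $\tau$-limited allocation for (13) has

$$\mathrm{miss}\ge1/2,\qquad\mathrm{err}\ge1/N.$$

In particular, the factor $\sqrt{\log N}$ in Corollary 2(a) is of optimal order.

*Proof:* We start from the diamond lattice [21]. The graph $Q_0$ is a single edge joining two terminals, the source and the sink. The graph $Q_{j+1}$ has two parallel branches between its terminals, each made of two copies of $Q_j$ in series. Thus $Q_j$ has $4^j$ edges, terminals of degree $2^j$, and $2^j$ edge-disjoint paths between the terminals.

To form $G_n$ for $n\ge1$, replace each vertex $v$ of $Q_n$ by a *cloud* of $\deg v$ nodes, and attach each incident edge to a different node of the cloud. Inside each cloud, place a graph of degree at most three in which every set $A$ of at most half the nodes has at least $\beta|A|$ boundary edges. Such graphs exist for all even orders with an absolute $\beta>0$ [22]. Appendix C verifies (2) for $G_n$.

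Let $\eta_v$ be the sum of $\xi$ over the cloud of $v$. Define *admissible* labelings $\sigma$ of the vertices of $Q_j$ by $\pm1$ as follows. The source has label $+1$ and the sink has label $-1$. In each branch of $Q_{j+1}$, either the first copy is admissible and the second is entirely $-1$, or the first is entirely $+1$ and the second is admissible. An admissible labeling of $Q_j$ cuts exactly $2^j$ edges.

For a copy of $Q_j$ in $Q_n$, put

$$Y_j=\max_{\sigma\text{ admissible}}\sum_v\sigma_v\eta_v,\qquad Z_j=\sum_v\eta_v,$$

where both sums omit the terminals. The law of $(Y_j,Z_j)$ is the same for all copies. Reflecting the copy end to end and negating $\eta$ preserves the law of $\eta$, fixes $Y_j$, and negates $Z_j$. Hence $(Y_j,Z_j)$ and $(Y_j,-Z_j)$ have the same law. For any integrable $X$ independent of this pair,

$$\mathbb E|X+Y_j+Z_j|=\tfrac12\,\mathbb E\big(|X+Y_j+Z_j|+|X+Y_j-Z_j|\big)\ge\mathbb E|Z_j|. \tag{16}$$

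Consider a branch whose two copies have pairs $(Y',Z')$ and $(Y'',Z'')$, and whose middle vertex has value $\eta$. These three objects are independent. The branch contributes

$$\max\{Y'-\eta-Z'',\;Z'+\eta+Y''\}$$

to $Y_{j+1}$. By $\max\{a,b\}=(a+b+|a-b|)/2$ and (16), its expectation is at least $\mathbb EY_j+\frac12\mathbb E|Z_j|$.

For $j\ge1$, $Z_j$ is a sum of $2\cdot4^j-2^{j+1}\ge4^j$ signs. The fourth moment bound and Hölder's inequality give $\mathbb E|Z_j|\ge2^j/\sqrt3\ge2^{j-1}$. Adding the two branches, we obtain $\mathbb EY_{j+1}\ge2\,\mathbb EY_j+2^{j-1}$. Since $\mathbb EY_1\ge0$,

$$\mathbb EY_n\ge(n-1)2^n/4.$$

Let $S$ be the union of the clouds labeled $+1$ by a maximizer for $Y_n$. Then $|\partial S|=2^n$, and

$$2(\Pi\xi)(S)\ge Y_n+\eta_{\rm source}-\eta_{\rm sink}-|\mathbf 1^T\xi|.$$

Since $\mathbb E|\mathbf 1^T\xi|\le\sqrt2\cdot2^n$, we get $\mathbb E\rho(\Pi\xi)\ge n/8-1$.

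By (2), $\rho(\Pi\xi)$ is a maximum of linear forms in $\xi$ of Euclidean norm at most $1/\kappa$. The Efron–Stein inequality [23] therefore bounds its variance by $2/\kappa^2$. By Chebyshev's inequality, $\rho(\Pi\xi)\ge n/10$ with probability at least $3/4$ for large $n$. Lemma 4 gives both claims. ∎

## IV. Examples

The following scenarios are analytical and use the costs (13). The first three show that, for integer $d$, the gains of Corollary 1 are of optimal order among $\tau$-limited allocations, uniformly over bounded-degree graphs satisfying (2) with suitable fixed constants. The only exception is a possible factor $\sqrt{\log(1/\varepsilon)}$ in $A_1$. Throughout, $N$ is large and $\varepsilon$ is small.

*Scenario I (paths, $d=1$):* Half of the path gives $\Gamma(q)\ge\sqrt{q\lfloor N/2\rfloor}$ for $q\le\lfloor N/2\rfloor$. By Corollary 2(b), a miss rate of $N^{-k}$ requires a gain of order $\sqrt{N\log N}$. For accuracy, take $q=2$ and let $N$ be the largest even integer below $(e^{-6}/(24\varepsilon))^2$. Theorem 2 gives $\mathrm{err}>\varepsilon$ when $\tau\le\sqrt N/24$. Thus a gain of order $1/\varepsilon$ is necessary.

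*Scenario II (the graphs $G_n$, $d=2$):* By Theorem 3, a gain of order $\log N$ is necessary even for a miss rate below $1/2$. Choosing $1/(4\varepsilon)\le N<1/\varepsilon$ shows that mean error $\varepsilon$ requires a gain of order $\log(1/\varepsilon)$.

*Scenario III (grids, $d\ge3$):* A corner cube gives $\Gamma(q)\ge\lfloor q^{1/d}\rfloor/d$ for $q\le N/2$. By Corollary 2(b), a miss rate of $N^{-k}$ requires a gain of order $(\log N)^{1/d}$. For accuracy, choose $\varepsilon^{-1/2}\le N\le2^d\varepsilon^{-1/2}$ and $q=\lfloor\frac18\log(1/\varepsilon)\rfloor$. If $\tau\le\Gamma(q)/24$, Theorem 2 gives $\mathrm{err}\ge c_d\,\varepsilon^{7/8}>\varepsilon$. Thus a gain of order $(\log(1/\varepsilon))^{1/d}$ is necessary.

*Scenario IV (adversarial placement):* On a $d$-dimensional grid of even side, fix $\xi_i=1$ on one half and $\xi_i=-1$ on the other. Then (15) gives $\mathrm{err}\ge1/4-\tau N^{-1/d}$. Even a mean error of $1/8$ requires $\tau\ge N^{1/d}/8$, so Assumption 2 cannot be dropped. If the same agents are placed at random, Corollary 1 gives that accuracy with a gain independent of $N$.

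## V. Conclusion

For exchangeable agents with regular scalar costs, the gain needed to track the optimal allocation exactly, outside a polynomially small expected fraction of the time, is at most logarithmic in the network size on graphs of isoperimetric dimension at least two. The orders obtained are optimal in every integer dimension among controls with bounded link transfers. On bounded-degree graphs, any fixed mean accuracy needs only a gain independent of the network size. Local constraints, vector resources, and changing graphs are not covered, and a factor $\sqrt{\log(1/\varepsilon)}$ remains between our accuracy bounds for $d=1$.

## Appendix A
## Proof of Lemma 1

For an integer $1\le r\le N$, let $\mathcal P_r$ be the set of doubly stochastic matrices with entries at most $1/r$. For $y\in\mathbb R^N$, let $h_r(y)$ be the mean of the $r$ largest entries of $y$. Equivalently, $h_r(y)$ is the maximum of $p^Ty$ over probability vectors with entries at most $1/r$. With $|y|$ taken entrywise,

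$$h_r(|y|)=\max\{a^Ty:\|a\|_1\le1,\ \|a\|_\infty\le1/r\},\qquad|h_r(y)-h_r(y')|\le h_r(|y-y'|).$$

Fix $U\in\mathbb R^{N\times N}$ with rows $U_i$, and put

$$\Psi(r)=\max_{P\in\mathcal P_r}\langle U,P\rangle,\qquad T_r=\sum_{(i,j)\in\mathcal E}h_r(|U_i-U_j|),$$

where each edge is counted once. The main step is the inequality

$$\Psi(r/2)-\Psi(r)\le8\ell(r)T_r\quad\text{for even }r\le N/2. \tag{17}$$

For any row vector $\theta$ and any $r'$, the column sums of the matrices in $\mathcal P_{r'}$ give

$$\Psi(r')\le\sum_v\theta_v+\sum_ih_{r'}(U_i-\theta). \tag{18}$$

By linear programming duality, we can choose $\theta$ so that equality holds for $r'=r$. Put $y_i=U_i-\theta$, and let $P^*$ attain $\Psi(r)$. Equality in (18) forces row $i$ of $P^*$ to attain $h_r(y_i)$ for each $i$. Define

$$X_{iv}=\big(y_{iv}-h_r(y_i)\big)_+.$$

If $X_{iv}>0$, then $P^*_{iv}=1/r$. Indeed, some $v'$ with $P^*_{iv'}>0$ satisfies $y_{iv'}\le h_r(y_i)<y_{iv}$, and otherwise moving mass from $v'$ to $v$ would improve that row. Since $P^*$ is doubly stochastic, every row and every column of $X$ has at most $r$ nonzero entries.

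Apply (18) with $r'=r/2$, and then apply (1) to each column of $X$:

$$\begin{aligned}\Psi(r/2)-\Psi(r)&\le\sum_i\big(h_{r/2}(y_i)-h_r(y_i)\big)\le\frac2r\sum_{i,v}X_{iv}\\&\le\frac{2\ell(r)}r\sum_{(i,j)\in\mathcal E}\sum_v|X_{iv}-X_{jv}|.\end{aligned}$$

For a fixed edge, $(X_{iv}-X_{jv})_+$ is nonzero for at most $r$ indices $v$. Each such term is at most $|U_{iv}-U_{jv}|+h_r(|U_i-U_j|)$, so their sum is at most $2r\,h_r(|U_i-U_j|)$. The same holds with $i$ and $j$ exchanged. This proves (17).

Let $s\ge1$ be the largest power of two not exceeding $\min\{R,N\}/2$. Since $I\in\mathcal P_1$, summing (17) gives

$$\langle U,I\rangle\le\Psi(s)+\sum_{r\le s}8\ell(r)T_r. \tag{19}$$

The right side is the support function, at $U$, of the compact convex set of matrices $P+B\sum_{r\le s}F^{(r)}$ with $P\in\mathcal P_s$ and $F^{(r)}$ satisfying (3). As $U$ is arbitrary, the separation theorem shows that this set contains $I$. If $R<N$, then $s>R/4$, and the lemma follows by setting the unused $F^{(r)}$ to zero.

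If $R\ge N$, then $N/2<2s\le N$. Let $\mu_v$ be a median of column $v$ of $U$. For $P\in\mathcal P_s$, the columns of $P-J$ have zero sum and entries of modulus at most $1/s$. Applying (1) to the positive and negative parts of each column of $U$ minus its median gives

$$\Psi(s)-\langle U,J\rangle\le\frac1s\sum_{i,v}|U_{iv}-\mu_v|\le\frac{\ell(2s)}s\sum_{(i,j)\in\mathcal E}\|U_i-U_j\|_1\le4\ell(2s)T_{2s}.$$

The last step uses $\|y\|_1\le Nh_{2s}(|y|)$. Together with (19), this yields $\langle U,I-J\rangle\le\sum_{r\le2s}8\ell(r)T_r$ for all $U$. The separation theorem now gives the lemma with $P=J$. ∎

## Appendix B
## Proof of Lemma 2

An independent uniform permutation does not change the law of $\zeta$. By conditioning, we may therefore assume that $\zeta$ is a fixed list in uniformly random order. Relabel the coordinates so that $|a_1|\ge\dots\ge|a_N|$.

For $0\le j<N$, let $\mu_j$ be the mean of $\zeta_{j+1},\dots,\zeta_N$, so that $\mu_0=0$. The variables $\delta_j=\zeta_j-\mu_{j-1}$ are martingale differences, and $\delta_N=0$. Given the past, each lies in an interval of length $2M$. Since $\mu_j-\mu_{j-1}=-\delta_j/(N-j)$,

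$$a^T\zeta=\sum_{j<N}\Big(a_j-\frac1{N-j}\sum_{i>j}a_i\Big)\delta_j.$$

The coefficient of $\delta_j$ has modulus at most $2|a_j|$. The Azuma–Hoeffding inequality gives the tail bound, and integrating it gives the bound on the mean. ∎

## Appendix C
## Isoperimetry of $G_n$

Diamond graphs are known to have isoperimetric dimension two [24]. We include a short proof of the form needed here.

Suppose that a two-coloring of $Q_j$ cuts $m$ edges. We claim that, for either terminal, at most $m^2$ edges have an endpoint whose color differs from that of the terminal. If the terminals have different colors, the edge-disjoint paths give $m\ge2^j$, and there are only $4^j\le m^2$ edges. If they have the same color, the claim is immediate for $j=0$. For $j\ge1$, each of the four copies of $Q_{j-1}$ has a terminal of that color. If these copies contain $m^{(1)},\dots,m^{(4)}$ cut edges, induction gives the bound $\sum_a(m^{(a)})^2\le m^2$.

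Now let $S$ be a set of nodes of $G_n$. Let $S'$ be the union of the clouds in which $S$ holds a strict majority. Expansion within the clouds gives $|S\triangle S'|\le|\partial S|/\beta$. Each node meets exactly one edge between clouds, so

$$|\partial S'|\le|\partial S|+|S\triangle S'|\le(1+\beta^{-1})|\partial S|.$$

By the claim, $S'$ or its complement has at most $2|\partial S'|^2$ nodes. Therefore

$$\min\{|S|,N-|S|\}\le\big(2(1+\beta^{-1})^2+\beta^{-1}\big)|\partial S|^2.$$

This is (2) with $d=2$ and an absolute constant $\kappa$. ∎
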